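# The Computational Cost of Privately Solving Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each constraint of a linear program is a sensitive record, a differentially private solver must leave some constraints unsatisfied. With $d$ bounded variables and inverse-polynomial additive tolerance, the exponential mechanism violates $O(d\log d/\epsilon)$ constraints, but takes exponential time. We determine the best exponent of $d$ for polynomial-time solvers under pure differential privacy: assuming the hypergraph Dense versus Random conjecture, it is $2$.

We give, unconditionally, an efficient $\epsilon$-private solver that violates $O(d^2\log d/\epsilon)$ constraints. The conjecture rules out $d^{2-\gamma}/\epsilon$ for every $\gamma>0$. For $(\epsilon,\delta)$-privacy with $\delta\le\epsilon e^{-d^c}$ and fixed $0<c\le 1$, it rules out $d^{1+c-\gamma}/\epsilon$. For the same $\delta$, the assumption $\mathsf{NP}\not\subseteq\mathsf{BPP}$ alone rules out $d\cdot\mathrm{polylog}(d)/\epsilon$.

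## 1 Introduction

Linear programs (LPs) can be solved efficiently. They can also be solved privately, with nearly optimal accuracy, by the exponential mechanism of McSherry and Talwar [MT07]. This paper asks whether one algorithm can do both.

Hsu, Roth, Roughgarden and Ullman [HRRU14] began the study of private LPs in search of general and efficient alternatives to the exponential mechanism. In their model of *high-sensitivity constraint privacy*, each individual contributes one arbitrary constraint. A private solver cannot satisfy every constraint, so accuracy is measured by how many it violates. Their multiplicative weights solver violates a number that grows polynomially with the inverse of the tolerance.

Later solvers depend only logarithmically on the tolerance or the bit size, and polynomially on the dimension $d$. The exponent of $d$ has fallen from $9$ [KMMST25] to $4$ [ENNV25] and $2$ [E+26], and to $3/2$ when additive tolerance is allowed [CZ26]. These bounds all require $\delta>0$ and carry factors of $\log(1/\delta)$. The exponential mechanism has exponent $1$ with $\delta=0$. Closing the gap in $d$ is posed as an open problem in [KMMST25, ENNV25, CZ26].

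We show that, under complexity assumptions, the gap cannot be closed when $\delta$ is zero or subexponentially small. Some assumption is necessary, because an unconditional polynomial gap would imply $\mathsf{P}\ne\mathsf{NP}$ [CZ26].

### 1.1 Our Results and Techniques

We consider feasible programs $Ax\le b$ over $x\in[-1,1]^d$, with coefficients in $[-1,1]$. A constraint counts as violated if it fails by more than a tolerance $\alpha$. Solvers must succeed with probability $2/3$, and $\epsilon\le 1$.

1. **An efficient solver** (Theorem 8). There is a polynomial-time $(\epsilon,0)$-private solver that violates $O(d^2\log(2d/\alpha)/\epsilon)$ constraints.

2. **A matching lower bound** (Theorem 14, our main result). Assume the hypergraph Dense versus Random conjecture. Let $\alpha=d^{-7}$ and $\delta\le\epsilon e^{-d^c}$, for a constant $0<c\le1$. For every $\gamma>0$, no polynomial-time $(\epsilon,\delta)$-private solver violates at most $d^{1+c-\gamma}/\epsilon$ constraints. The case $c=1$ covers pure privacy.

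3. **A lower bound from NP-hardness** (Theorem 17). For the same $\alpha$ and $\delta$, no polynomial-time private solver violates at most $d\cdot\mathrm{polylog}(d)/\epsilon$ constraints, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

4. **Learning halfspaces** (Corollary 18). Under the conjecture, efficient purely private *proper* learning of halfspaces, with inverse-polynomial margin and error, needs $d^{1-o(1)}$ times as many examples as the exponential mechanism.

| Privacy | Achievable in exponential time | Achievable efficiently | Not efficiently, under Dense versus Random | Not efficiently, if $\mathsf{NP}\not\subseteq\mathsf{BPP}$ |
|---|---|---|---|---|
| $\delta=0$ | $O(d\log d/\epsilon)$ | $O(d^2\log d/\epsilon)$ | $d^{2-\gamma}/\epsilon$ | $d\log^C d/\epsilon$ |
| $\delta=\epsilon e^{-d^c}$ | $O(d\log d/\epsilon)$ | $O(d^2\log d/\epsilon)$; see also [CZ26] | $d^{1+c-\gamma}/\epsilon$ | $d\log^C d/\epsilon$ |

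*Table 1: Violated constraints at tolerance $d^{-7}$. The constants $\gamma,C>0$ are arbitrary.*

The lower bounds are reconstruction arguments. We split a random secret $u\in\{\pm1\}^N$ into masked shares and make each share a constraint. The masks are arranged so that any point satisfying the whole LP spells out $u$. An instance of a hard problem determines how the shares combine.

- In one case the shares are highly redundant, and any point satisfying *most* constraints still reveals $u$.
- In the other case, a small hidden set of constraints carries essentially all the information about $u$, so a private solver cannot reveal $u$.

We build the LP without knowing which case holds. Running the solver and comparing its output with $u$ tells us.

For the upper bound, we measure each constraint's violation relative to its largest violation over a set $K$. There is a unique largest $K$ on which these relative violations always sum to at most $k$. This set is a polytope and can be computed efficiently. Adding a constraint shifts its index $k$ by at most one, and a random point in it violates $O(dk)$ constraints.

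### 1.2 Related Work

Computational barriers to privacy are known for synthetic data [DNRRV09, UV11]. Kasiviswanathan et al. [KLNRS08] asked whether efficient learning implies efficient private learning. Bun and Zhandry [BZ16] gave a counterexample built from order-revealing encryption. Their gap is superpolynomial. Ours is polynomial, but it occurs for linear programs and halfspaces.

Closest in spirit is the work of Georgiev and Hopkins [GH22]. They derive information-computation gaps from the fact that private algorithms with very high success probability are robust to corruptions. Our argument needs only constant success probability, and it runs the solver only on feasible programs. The earlier lower bounds on the number of violated constraints [KMMST25, CZ26] are information-theoretic and essentially linear in $d$.

Several of our ingredients are known. The masks form a linear secret sharing scheme [KW93], and the privacy step is a packing argument [HT10]. Applebaum, Barak and Wigderson [ABW10] used small non-expanding sets to hide linear dependencies. The expander inequality in Lemma 13 is due to Berinde et al. [BGIKS08]. Lemma 16 is a noise-tolerant form of a reduction of Arora, Babai, Stern and Sweedyk [ABSS97].

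On the algorithmic side, Kaplan, Mansour, Stemmer and Tsfadia [KMST20] convexify the set of near-solutions at the cost of a factor of about $d$, but not efficiently. We sample through the volumes of convex level sets, as in Hopkins, Kamath, Majid and Narayanan [HKMN23].

## 2 Differential Privacy Preliminaries

A database $D$ is a multiset of $m$ *rows* $(A_i,b_i)$ with rational entries in $[-1,1]$. It defines the program

$$\text{find } x\in\mathcal K=[-1,1]^d\quad\text{s.t. } Ax\le b.$$

A *solver* is a randomized algorithm that maps databases to points of $\mathcal K$. Two databases are *neighbors* if one is obtained by adding a row to the other.

**Definition 1** ([DMNS06, HRRU14]). A solver $\mathcal M$ is *$(\epsilon,\delta)$-constraint private* if, for all neighbors $D,D'$ and all events $E$,
$$\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta .$$

**Definition 2.** A point $x$ *$\alpha$-violates* row $i$ if $A_ix>b_i+\alpha$. A solver is *$(\alpha,s)$-accurate* in dimension $d$ if, on every feasible program with $d$ variables, its output $\alpha$-violates at most $s$ rows with probability at least $2/3$.

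Throughout, $\alpha,\epsilon\in(0,1]$. A solver is *efficient* if its running time is polynomial in the input length, $1/\epsilon$ and $\log(1/\alpha)$.

As a baseline, take a grid in $\mathcal K$ with spacing about $\alpha/d$. On a feasible program, some grid point $\alpha$-violates no row. The exponential mechanism over this grid is therefore $(\epsilon,0)$-private and $(\alpha,O(d\log(2d/\alpha)/\epsilon))$-accurate [MT07].

Applying Definition 1 repeatedly and summing a geometric series gives group privacy.

**Lemma 3.** *If $\mathcal M$ is $(\epsilon,\delta)$-constraint private and $D_0$ is obtained from $D$ by deleting at most $t$ rows, then*
$$\Pr[\mathcal M(D)\in E]\le e^{t\epsilon}\big(\Pr[\mathcal M(D_0)\in E]+\delta/\epsilon\big).$$

We also use the standard algorithms for convex bodies.

**Theorem 4** ([DFK91, LV06]). *Let $P\subseteq\mathbb R^d$ be a convex body given by a membership oracle, with known concentric inner and outer balls of radii $r$ and $R$. In time polynomial in $d$, $\log(R/r)$, $1/\xi$ and $\log(1/\eta)$, one can:*

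1. *estimate $\mathrm{vol}(P)$ within a factor $e^{\pm\xi}$, except with probability $\eta$;*
2. *draw a point whose law is within total variation distance $\eta$ of uniform on $P$.*

## 3 An Efficient Constraint Private Solver

### 3.1 Relaxing LPs with Relative Violations

Let $f_i(x)=\max\{0,A_ix-b_i\}$ and $\lambda=\alpha/2$. Let $\Theta=\{\lambda,2\lambda,\dots,2^J\lambda\}$, where $J$ is the least integer with $2^J\lambda\ge d+1$.

**Definition 5.** For $K\subseteq\mathcal K$, let $\theta_i(K)$ be the least element of $\Theta$ that bounds $f_i$ on $K$. For an integer $k\ge0$, put
$$\Phi_k(K)=\Big\{x\in\mathcal K:\ \sum_{i=1}^m \frac{f_i(x)}{\theta_i(K)}\le k\Big\}.$$
The set $K$ is *$k$-stable* for $D$ if $K\subseteq\Phi_k(K)$.

**Lemma 6.** *There is a $k$-stable set $P_k(D)$ that contains every $k$-stable set. It is a polytope, possibly empty, and an LP description of it can be computed efficiently. Moreover:*

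1. *$P_0(D)$ is the feasible region, $P_k(D)\subseteq P_{k+1}(D)$, and $P_m(D)=\mathcal K$.*
2. *If $D'$ is $D$ with one more row, then $P_k(D')\subseteq P_k(D)\subseteq P_{k+1}(D')$.*

*Proof.* The map $\Phi_k$ preserves inclusion. Hence the sequence $K^0=\mathcal K$, $K^{t+1}=\Phi_k(K^t)$ is decreasing. By induction, each $K^t$ contains every $k$-stable set.

The numbers $\theta_i(K^t)$ never increase, so the vector they form changes at most $mJ$ times. At the first step where it does not change, we have reached a fixed point of $\Phi_k$. This fixed point is $P_k(D)$. Each step solves $m$ linear programs. They have polynomial size because the denominators come from $\Theta$.

The first two claims in (1) follow from the definitions. Each term $f_i/\theta_i(K)$ lies in $[0,1]$ on $K$, so $\mathcal K$ is $m$-stable. For the same reason, a $k$-stable set for $D'$ is $k$-stable for $D$, and a $k$-stable set for $D$ is $(k+1)$-stable for $D'$. This proves (2). ∎

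To avoid sets of volume zero, we thicken these polytopes. Put $\rho=\lambda/(4d)$, $C=[-\rho,\rho]^d$ and $\tilde P_k=P_k(D)+C$. Moving a point by a vector in $C$ changes each $A_ix$ by at most $\lambda/4$.

**Lemma 7.** *If $P_k(D)\neq\emptyset$ and $X$ is uniform on $\tilde P_k$, then the expected number of rows that $X$ violates by more than $5\lambda/4$ is at most $4(d+1)k$.*

*Proof.* Write $\theta_i=\theta_i(P_k(D))$ and $\tilde f_i(x)=\max\{0,A_ix-b_i-\lambda/4\}$. If $x\in p+C$ with $p\in P_k(D)$, then $\tilde f_i(x)\le f_i(p)$. Therefore
$$\sum_i \tilde f_i(X)/\theta_i\le k. \tag{1}$$

A row with $\theta_i=\lambda$ is never violated by more than $5\lambda/4$. Consider a row with $\theta_i\ge2\lambda$. The maximum of $f_i$ on $P_k(D)$ exceeds $\theta_i/2$, so the maximum $F$ of $\tilde f_i$ on $\tilde P_k$ is at least $\theta_i/4$.

The function $\tilde f_i$ is affine and positive on the convex set $S=\{x\in\tilde P_k:\tilde f_i(x)>0\}$. Shrink $S$ by the factor $1-t$ towards a maximizer of $\tilde f_i$. The result is a subset of $S$ of relative volume $(1-t)^d$, on which $\tilde f_i\ge tF$. Integrating over $t\in[0,1]$ shows that the mean of $\tilde f_i$ on $S$ is at least $F/(d+1)$. Thus
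$$\Pr[\tilde f_i(X)>0]\le 4(d+1)\,\mathbb E[\tilde f_i(X)]/\theta_i .$$
Sum over these rows and apply (1). ∎

### 3.2 Achieving Constraint Privacy

We run the exponential mechanism on the score $q_D(x)=\min\{k:x\in\tilde P_k\}$, defined on $\mathcal K+C$. Let $\omega=1+\epsilon/4$. Put $w_k=\omega^{-k}-\omega^{-k-1}$ for $k<m$, and $w_m=\omega^{-m}$. Then
$$\omega^{-q_D(x)}=\sum_{k=0}^m w_k\,\mathbf 1[x\in\tilde P_k]. \tag{2}$$

> **Algorithm 1: Purely private LP solver**
>
> Let $G$ be the grid in $\mathcal K$ with spacing $1/\lceil1/\rho\rceil$, and set $\eta=\epsilon/(400|G|)$.
>
> 1. With probability $1/20$, output a uniform point of $G$ and stop.
> 2. Compute $P_0(D),\dots,P_m(D)$.
> 3. Estimate each $\mathrm{vol}(\tilde P_k)$ by a number $V_k$, within a factor $e^{\pm\epsilon/16}$, with total failure probability at most $\eta/2$. Set $V_k=0$ if $\tilde P_k$ is empty.
> 4. Choose $k$ with probability proportional to $w_kV_k$.
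> 5. Draw $X$ from within total variation distance $\eta/2$ of uniform on $\tilde P_k$.
> 6. Output the point of $G$ nearest to $X$.

**Theorem 8.** *Algorithm 1 is efficient, $(\epsilon,0)$-constraint private, and $(\alpha,s)$-accurate for*
$$s=O\!\left(\frac{d^2}{\epsilon}\log\frac{2d}{\alpha}\right).$$

*Proof.* Membership in $\tilde P_k$ is an LP. A nonempty $\tilde P_k$ contains a translate of $C$ that we can find, and $\log(1/\eta)$ is polynomial. Efficiency follows from Lemma 6 and Theorem 4.

Consider first the *ideal* algorithm, which uses exact volumes and exact samples. By (2), its point $X$ has density proportional to $\omega^{-q_D}$. If $D'$ is $D$ with one more row, Lemma 6 gives $q_D\le q_{D'}\le q_D+1$. Both the unnormalized density and its integral are thus multiplied by factors in $[1/\omega,1]$. So the ideal algorithm is $(\epsilon/4,0)$-private.

If $D$ is feasible, the normalizing integral is at least $\mathrm{vol}(C)$. Since $\ln\omega\ge\epsilon/5$,
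$$\Pr[k>k^*]\le\omega^{-k^*}(1+1/\rho)^d\le\frac1{20}\qquad\text{for}\qquad k^*=\frac5\epsilon\big(d\ln(1+1/\rho)+3\big).$$
Given $k\le k^*$, Lemma 7 and Markov's inequality show that, with probability at least $9/10$, at most $s=40(d+1)k^*$ rows are violated by more than $5\lambda/4$. Rounding to $G$ adds at most $\lambda/4$ to each violation, and $3\lambda/2\le\alpha$. Including step 1, the ideal algorithm fails with probability at most $1/5$.

Now let $\pi$ and $\hat\pi$ be the ideal and actual output laws of steps 2 to 6. For every $x\in G$,
$$e^{-\epsilon/8}\pi(x)-\eta\le\hat\pi(x)\le e^{\epsilon/8}\pi(x)+\eta .$$
Step 1 gives $x$ probability $1/(20|G|)$, and $\eta$ is an $\epsilon/20$ fraction of this. Hence the actual and ideal probabilities of every output agree within a factor $e^{\pm\epsilon/8}$. The actual algorithm is therefore $(\epsilon/2,0)$-private, and it fails with probability at most $e^{1/8}/5<1/3$. ∎

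## 4 Lower Bounds

We now show that a more accurate efficient solver would decide whether a linear system has a sparse solution.

**Definition 9.** Let $H\in\{0,\pm1\}^{N\times N}$ and $h\in\{0,\pm1\}^N$, and let $k,g$ be positive integers. The instance $(H,h,k,g)$ is:

- *close* if $Hz=h$ for some $z\in\{0,\pm1\}^N$ with at most $k$ nonzero entries;
- *far* if $\|Hz-h\|_\infty>N^{-3}$ for every $z\in\mathbb R^N$ with at most $gk$ nonzero entries.

A rectangular system can be put in this form by adding zero rows and columns.

### 4.1 A Gadget LP That Shares a Secret

Fix an instance, and set $M=100N^2$ and $Q=NM$. Draw a uniform *secret* $u\in\{\pm1\}^N$. Independently draw a *mask* $R\in\mathbb Z^{N\times N}$ whose entries are independent and uniform on $\{-(M-1),\dots,M-1\}$. Put
$$Y=hu^\top+HR .$$
The gadget LP is

$$\begin{aligned}
&\text{find } x,y\in[-1,1]^N\\
\text{s.t. }\ &Rx-Qy=0 &&(N\text{ mask equations}),\\
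&Yx-QHy=Nh &&(N\text{ check equations}).
\end{aligned}$$

It is always feasible: take $x=u$ and $y=Ru/Q$.

We divide each equation by $2Q$, which puts its coefficients in $[-1,1]$, and write it as two inequalities. Each mask inequality is included $\mu$ times and each check inequality $\mu gk+1$ times, where
$$\mu=\left\lfloor \frac{N}{32\epsilon k}\right\rfloor .$$
We say that a point $(x,y)$ *reveals the secret* if $u\cdot x\ge N/2$.

**Theorem 10.** *Let $N\ge\max\{100,32k\}$, $d\ge2N$ and $\delta\le\epsilon e^{-N}$. Suppose $\mathcal M$ is $(\epsilon,\delta)$-constraint private and $(d^{-7},s)$-accurate in dimension $d$, where*
$$s\le\frac{gd}{1024\,\epsilon}.$$
*Then there is a test that accepts far instances with probability at least $1/2$ and close instances with probability at most $1/50$. It makes one call to $\mathcal M$ and otherwise takes time $\mathrm{poly}(d,g,1/\epsilon)$.*

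*Proof.* Form a database $D$ from $B=\lfloor d/(2N)\rfloor$ independent gadgets on disjoint sets of variables. Any remaining variables appear in no row. The test runs $\mathc M(D)$, picks one gadget uniformly at random, and accepts if the output reveals that gadget's secret.

*Far instances.* We claim that a point that $d^{-7}$-violates at most $\mu gk$ rows of a gadget reveals its secret.

Put $\zeta=2Qd^{-7}$. By the choice of multiplicities, every check equation holds within $\zeta$. So does every mask equation outside a set $S$ of size at most $gk$. Let $\Delta=Qy-Rx$. Then
$$Yx-QHy-Nh=(u\cdot x-N)\,h-H\Delta .$$
Let $\Delta_S$ agree with $\Delta$ on $S$ and vanish elsewhere. Since $\|\Delta-\Delta_S\|_\infty\le\zeta$,
$$\|(u\cdot x-N)\,h-H\Delta_S\|_\infty\le(N+1)\zeta .$$
If $u\cdot x<N/2$, the vector $z=\Delta_S/(u\cdot x-N)$ has at most $gk$ nonzero entries and satisfies
$$\|Hz-h\|_\infty\le4\zeta=800N^3d^{-7}<N^{-3}.$$
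This is impossible in a far instance, which proves the claim.

We have $B\ge d/(4N)$ and $\mu\ge N/(64\epsilon k)$, so $s\le B\mu gk/4$. Whenever $\mathcal M$ meets its accuracy guarantee, at least three quarters of the gadgets have at most $\mu gk$ violated rows. The test accepts with probability at least $\frac23\cdot\frac34=\frac12$.

*Close instances.* Let $z$ be as in Definition 9. Condition on which gadget is picked and on the contents of all the others.

For the analysis, change the distribution of the picked gadget. Draw a mask $R'$ independently of $u$, and use
$$R=R'-zu^\top .$$
For each $u$, this shifts at most $kN$ independent uniform entries by $\pm1$. It therefore changes the law of $(u,R)$ by at most $kN/(2M-1)\le1/100$ in total variation. The coefficients remain in range and the program remains feasible.

In the changed experiment,
$$Y=hu^\top+HR'-Hzu^\top=HR' .$$
So the check equations do not depend on $u$. Neither does the $i$th mask equation when $z_i=0$, because then $R_i=R'_i$.

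Let $D_0$ be $D$ with all copies of the other mask inequalities of this gadget deleted. Then $D_0$ is independent of $u$. For each fixed $x\in[-1,1]^N$, Hoeffding's inequality gives $\Pr_u[u\cdot x\ge N/2]\le e^{-N/8}$. Hence $\mathcal M(D_0)$ reveals the secret with probability at most $e^{-N/8}$.

We deleted at most $2k\mu\le N/(16\epsilon)$ rows. Apply Lemma 3 for each value of $(u,R')$ and average:
$$\Pr[\mathcal M(D)\text{ reveals the secret}]\le e^{N/16}\big(e^{-N/8}+e^{-N}\big)\le\frac1{100}.$$
In the original experiment, the test thus accepts with probability at most $1/50$. ∎

Repeating the test makes its error exponentially small.

**Remark 11.** The proof uses privacy only between feasible programs. It also works when neighbors are defined by *replacing* a row: replace the deleted rows by $0\le0$. The theorems below inherit both strengthenings.

### 4.2 A Nearly Quadratic Lower Bound

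Our assumption is a case of the Dense versus Random conjecture for hypergraphs of Chlamtáč, Dinitz and Makarychev [CDM17]. That conjecture comes from the log-density method of Bhaskara et al. [BCCFV10]. It says that a small dense part is hard to detect when its log-density is below that of the random hypergraph. Dhawan, Mao and Wein [DMW25] prove the corresponding threshold for low-degree polynomial tests, and [ABW10] base public-key encryption partly on a closely related assumption.

Fix $r\ge3$ and $\kappa>0$. A *random* hypergraph on $n$ vertices contains each $r$-set independently with probability $n^{1+\kappa-r}$. An $r$-uniform hypergraph on $n$ vertices is *dense* if some $v=\lceil n^\kappa\rceil$ vertices span at least $v^{1+\kappa/2}$ edges.

**Conjecture 12** (Dense versus Random). *For every sufficiently small constant $\kappa>0$ there is a constant $r\ge3$ such that no randomized polynomial-time algorithm both accepts the random hypergraph with probability $1-o(1)$ and rejects every dense hypergraph with probability $1-o(1)$.*

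Set
$$N=\lceil n^{1+\kappa}\rceil,\qquad k=\lceil n^{2\kappa}\rceil,\qquad g=\lfloor n^{1-9\kappa}\rfloor .$$
Given a hypergraph with at most $N$ edges, let $I$ be its vertex-edge incidence matrix. For each edge $e$, define an instance $\mathcal I_e=(H,h,k,g)$. The vector $h$ is column $e$ of $I$, and $H$ consists of the other columns, both padded to size $N$.

**Lemma 13.** *Fix $r\ge3$ and $0<\kappa<1/20$, and let $n$ be large.*

1. *For a dense hypergraph with at most $N$ edges, some $\mathcal I_e$ is close.*
2. *With probability $1-o(1)$, the random hypergraph has at most $N$ edges and every $\mathcal I_e$ is far.*

*Proof.* For (1), choose $k_0=\lceil v^{1+\kappa/2}\rceil\le k$ edges on $v$ vertices. They have $2^{k_0}$ subsets, which give at most $(k_0+1)^v<2^{k_0}$ different degree vectors. So two distinct subsets have the same degree vector.

The difference of their indicator vectors is a nonzero $w$ with entries in $\{0,\pm1\}$ and $Iw=0$. After negating $w$ if necessary, $w_e=-1$ for some $e$. The remaining entries of $w$ show that $\mathcal I_e$ is close.

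For (2), the expected number of edges is at most $N/r!$, so a Chernoff bound gives the first claim.

Next we show that, with probability $1-o(1)$, any $j\le n^{1-6\kappa}$ edges cover more than $t=3rj/5$ vertices. Choose $\lfloor t\rfloor$ vertices and then $j$ edges inside them. This bounds the expected number of exceptions of size $j$ by
$$\Big(\frac{en}{t}\Big)^{t}\Big(\frac{e\,t^r\,n^{1+\kappa-r}}{j}\Big)^{j}
=\Big[C_r\,n^\kappa\Big(\frac jn\Big)^{2r/5-1}\Big]^j
\le\big(C_r\,n^{-\kappa/5}\big)^j,$$
where $C_r$ depends only on $r$. The sum over $j\ge1$ is $o(1)$.

Assume this expansion, and let $w$ be a real vector with at most $n^{1-6\kappa}$ nonzero entries. Order its support so that $|w_1|\ge|w_2|\ge\cdots$. Let $\phi_i$ be the number of vertices first covered by edge $i$. At each vertex, $|Iw|$ is at least the absolute value of the first edge's entry minus those of the later edges. Summing over vertices,
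$$\|Iw\|_1\ge\sum_i(2\phi_i-r)|w_i| .$$
By expansion, $\sum_{i\le j}(2\phi_i-r)\ge rj/5$ for every $j$. Summation by parts gives $\|Iw\|_1\ge(r/5)\|w\|_1$.

Finally, let $z$ have at most $gk$ nonzero entries. Apart from padding, $Hz-h=Iw$ for a vector $w$ with $w_e=-1$ and at most $gk+1\le n^{1-6\kappa}$ nonzero entries. Hence $\|Hz-h\|_\infty\ge r/(5n)>N^{-3}$. ∎

From now on, $\epsilon=\epsilon(d)$ is any efficiently computable function with $1/\mathrm{poly}(d)\le\epsilon\le1$.

**Theorem 14.** *Assume Conjecture 12. Fix $0<c\le1$ and $\gamma>0$, and let $0\le\delta\le\epsilon e^{-d^c}$. No efficient $(\epsilon,\delta)$-constraint private solver is*
$$\big(d^{-7},\ d^{1+c-\gamma}/\epsilon\big)\text{-accurate}$$
*in all sufficiently large dimensions $d$. In particular, no efficient $(\epsilon,0)$-private solver achieves $d^{2-\gamma}/\epsilon$ violations at this tolerance.*

*Proof.* Suppose such a solver exists. Choose $\kappa<\min\{\gamma/11,1/20\}$ small enough for the conjecture, and take the corresponding $r$. Given a hypergraph on $n$ vertices, reject it if it has more than $N$ edges.

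Otherwise set $d=\lceil(2N)^{1/c}\rceil$. Then $d\ge2N$, $\delta\le\epsilon e^{-N}$ and $d^c\le4N$. For large $n$ we also have $N\ge\max\{100,32k\}$ and
$$g\ge N^{1-11\kappa}\ge\tfrac14d^{\,c-11\kappa}\ge1024\,d^{\,c-\gamma}.$$
So Theorem 10 applies. Run its test on every $\mathcal I_e$, repeated to have error at most $2^{-n}$. Accept the hypergraph if every instance is declared far.

This takes polynomial time. By Lemma 13, it accepts the random hypergraph and rejects every dense one, each with probability $1-o(1)$. This contradicts Conjecture 12. ∎

Theorems 8 and 14 together fix the exponent for pure privacy at $2$.

Theorem 14 also restricts guarantees stated for all $\delta$. Suppose an efficient solver achieves $\tilde O(d^a\log^b(1/\delta)/\epsilon)$ violations at tolerance $d^{-7}$ for every $\delta$. Taking $\epsilon=1$ and $\delta=e^{-d}$ shows that $a+b\ge2$ under the conjecture.

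### 4.3 A Lower Bound from NP-Hardness

A *label cover* instance consists of a bipartite multigraph with edge set $E$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of its left endpoint to the label of its right endpoint. The *value* is the largest fraction of edges that a labeling satisfies. We take the size $n$ to bound both $|E|$ and $|\Sigma|$.

**Theorem 15.**

1. ([MR10, DS14]) *For every constant $C$, it is NP-hard to distinguish value $1$ from value at most $(\log n)^{-C}$.*
2. ([Raz98]) *For every constant $\gamma>0$, distinguishing value $1$ from value at most $2^{-(\log n)^{1-\gamma}}$ is NP-hard under quasi-polynomial time reductions.*

**Lemma 16.** *Given a label cover instance and a positive integer $g$, one can construct in polynomial time an instance $(H,h,k,g)$ with $\max\{100,32k,n\}\le N\le\mathrm{poly}(n)$. It is close if the value is $1$, and far if the value is less than $1/g$.*

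*Proof.* Let $k=|E|$. Use a variable $z_{e,a}$ for each edge $e$ and label $a$, and abbreviate $p_{e,b}=\sum_{a:\pi_e(a)=b}z_{e,a}$. The equations are:

- $\sum_az_{e,a}=1$ for each $e$;
- $z_{e,a}=z_{e',a}$ for each $a$ and all distinct $e,e'$ with the same left endpoint;
- $p_{e,b}=p_{e',b}$ for each $b$ and all distinct $e,e'$ with the same right endpoint.

Pad the system to a size $N$ as required. A labeling of value $1$ gives a $0/1$ solution with $k$ nonzero entries.

Conversely, suppose that $z$ has at most $gk$ nonzero entries and satisfies every equation within $\tau=1/(4|\Sigma|^2)$. Note that $\tau\ge N^{-3}$. For each left vertex $v$, let $L_v$ be the set of labels $a$ such that $z_{e,a}\neq0$ for every edge $e$ at $v$. Writing $v(e)$ for the left endpoint of $e$, we have $\sum_e|L_{v(e)}|\le g|E|$.

For each non-isolated right vertex, pick an edge $e_0$ at it. Some label $b$ has $p_{e_0,b}\ge3/(4|\Sigma|)$; give the vertex this label. Every edge $e$ at this vertex then has $p_{e,b}\ge1/(2|\Sigma|)$. So some $a$ with $\pi_e(a)=b$ has $z_{e,a}\ge2\tau$. The second group of equations puts this $a$ in $L_{v(e)}$.

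Now give each non-isolated left vertex $v$ a uniformly random label from $L_v$. Edge $e$ is satisfied with probability at least $1/|L_{v(e)}|$. By convexity, the average of these probabilities is at least $1/g$. Hence the value is at least $1/g$. ∎

**Theorem 17.** *Fix $0<c\le1$, and let $0\le\delta\le\epsilon e^{-d^c}$. Suppose an efficient $(\epsilon,\delta)$-constraint private solver is $(d^{-7},s)$-accurate in all sufficiently large dimensions $d$.*

1. *If $s\le d(\log d)^C/\epsilon$ for a constant $C$, then $\mathsf{NP}\subseteq\mathsf{BPP}$.*
2. *If $s\le d\cdot2^{(\log d)^{1-\gamma}}/\epsilon$ for a constant $\gamma\in(0,1)$, then $\mathsf{NP}$ has randomized quasi-polynomial time algorithms.*

*Proof.* Take $g=\lceil(\log n)^{C+1}\rceil$ in the first case and $g=\lceil2^{(\log n)^{1-\gamma/2}}\rceil$ in the second. By Theorem 15, with $C+2$ or $\gamma/4$ as its constant, it is hard to distinguish value $1$ from value less than $1/g$.

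Apply Lemma 16 and set $d=\lceil(2N)^{1/c}\rceil$. Since $\log d=\Theta(\log n)$, we have $s\le gd/(1024\epsilon)$ for large $n$. Theorem 10 then distinguishes the two cases in randomized time polynomial in $n$. ∎

### 4.4 Privately Learning Halfspaces

Consider distributions over examples $(p,\ell)\in[-1,1]^d\times\{\pm1\}$ for which some unit vector $w$ always has $\ell\,(w\cdot p)\ge d^{-9}$. A *proper learner* receives an error parameter $\xi$ and independent examples. With probability $2/3$, it must output a vector $\hat w$ with $\Pr[\ell\,(\hat w\cdot p)\le0]\le\xi$. Privacy refers to replacing one example.

The exponential mechanism over a net gives a $(1,0)$-private proper learner with $O(d\log d/\xi)$ examples [KLNRS08].

**Corollary 18.** *Assume Conjecture 12, and fix $\gamma\in(0,1)$. No $(1,0)$-private proper learner runs in time polynomial in its input length and $1/\xi$, and uses at most $d^{2-\gamma}/\xi$ examples, for all large $d$ and all $\xi$.*

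*Proof.* We turn such a learner into a solver for $d-1$ variables. Put $\alpha=(d-1)^{-7}$ and $s=\lceil3d^{2-\gamma}\rceil$. Add $s+1$ copies of each row $\pm x_j\le1$ to the input, and let $m'$ be the resulting number of rows. Map row $i$ to the positive example
$$p_i=\tfrac12\big(-A_i,\ b_i+\alpha/d\big).$$
If $x^*$ is feasible, the unit vector in direction $(x^*,1)$ has the required margin.

Run the learner with $\xi=s/m'$ on examples drawn uniformly with replacement. It uses $t\le m'/3$ of them. When it succeeds, it errs on at most $s$ rows, so it is correct on all the added rows. These imply $\hat w_d>0$, and also $\|x\|_\infty\le1+\alpha/d$ for $x=(\hat w_1,\dots,\hat w_{d-1})/\hat w_d$.

Output $x$ clipped to the cube, or $0$ if $\hat w_d\le 0$. On success, each correctly classified row is violated by at most $\alpha/d+(d-1)\alpha/d=\alpha$. So the solver is $(\alpha,s)$-accurate.

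Now replace one input row. It is drawn $Z\sim\mathrm{Bin}(t,1/m')$ times. Given $Z=j$, the probability of any output event is within a factor $e^{\pm j}$ of its probability given $Z=0$, and the latter is the same for both inputs. The two unconditional probabilities therefore have ratio at most
$$\frac{\mathbb E\,e^{Z}}{\mathbb E\,e^{-Z}}\le\exp\!\Big(\frac{(e-1)t}{m'}+\frac t{m'}\Big)\le e .$$
The solver is $(1,0)$-private under replacement. This contradicts Theorem 14 with $\gamma/2$ in place of $\gamma$, by Remark 11. ∎

## 5 Discussion

Under the Dense versus Random conjecture, requiring polynomial time multiplies the cost of pure constraint privacy by $d^{1\pm o(1)}$ at tolerance $d^{-7}$. A private solver has to disregard any requirement that rests on a few individuals, and it can be hard to tell which requirements those are.

Three questions remain. First, our lower bounds say nothing when $\delta$ is inverse polynomial, so they leave room for nearly linear solvers in that range. Second, we do not know how to obtain the exponent $2$ from $\mathsf{NP}\not\subseteq\mathsf{BPP}$ alone. By Theorem 10, NP-hardness of the problem in Definition 9 with $g=N^{1-\gamma}$ would suffice. Third, Corollary 18 needs a halfspace as output, and it would be interesting to know whether improper learners face the same gap.

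## References

- [ABSS97] S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.
- [ABW10] B. Applebaum, B. Barak, A. Wigderson. Public-key cryptography from different assumptions. STOC 2010.
- [BCCFV10] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, A. Vijayaraghavan. Detecting high log-densities. STOC 2010.
- [BGIKS08] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. Allerton 2008.
- [BZ16] M. Bun, M. Zhandry. Order-revealing encryption and the hardness of private learning. TCC 2016-A.
- [CDM17] E. Chlamtáč, M. Dinitz, Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. SODA 2017.
- [CZ26] D. Chu, R. Zhang. Row-private symmetric cone programming: scale-efficient algorithm and lower bound. NeurIPS 2026; arXiv:2611.40177.
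- [DFK91] M. Dyer, A. Frieze, R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *JACM*, 1991.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [DMW25] A. Dhawan, C. Mao, A. Wein. Detection of dense subhypergraphs by low-degree polynomials. *Random Structures & Algorithms*, 2025.
- [DNRRV09] C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC 2009.
- [DS14] I. Dinur, D. Steurer. Analytical approach to parallel repetition. STOC 2014.
- [E+26] A. Ene et al. An improved rescaled perceptron algorithm for differentially private linear programming. arXiv:2612.27201.
- [ENNV25] A. Ene, H. L. Nguyen, T. D. Nguyen, A. Vladu. Solving linear programs with differential privacy. RANDOM 2025.
- [GH22] K. Georgiev, S. Hopkins. Privacy induces robustness: information-computation gaps and sparse mean estimation. NeurIPS 2022.
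- [HKMN23] S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC 2023.
- [HRRU14] J. Hsu, A. Roth, T. Roughgarden, J. Ullman. Privately solving linear programs. ICALP 2014; arXiv:1402.3631.
- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- [KLNRS08] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? FOCS 2008.
- [KMMST25] H. Kaplan, Y. Mansour, S. Moran, U. Stemmer, N. Tur. On differentially private linear algebra. STOC 2025.
- [KMST20] H. Kaplan, Y. Mansour, U. Stemmer, E. Tsfadia. Private learning of halfspaces: simplifying the construction and reducing the sample complexity. NeurIPS 2020.
- [KW93] M. Karchmer, A. Wigderson. On span programs. Structure in Complexity Theory, 1993.
- [LV06] L. Lovász, S. Vempala. Hit-and-run from a corner. *SIAM J. Comput.*, 2006.
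- [MR10] D. Moshkovitz, R. Raz. Two-query PCP with subconstant error. *JACM*, 2010.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [Raz98] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- [UV11] J. Ullman, S. Vadhan. PCPs and the hardness of generating private synthetic data. TCC 2011.
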